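# Optimum Overflow Thresholds and Mean Lengths in Variable-Length Quantum Source Coding Allowing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind variable-length coding of finite-dimensional quantum sources is considered, with infidelity up to $\varepsilon$ and overflow probability up to $\delta$, where $\varepsilon+\delta<1$. For classical sources the optimum overflow threshold depends only on $\varepsilon+\delta$. We determine the law that replaces this one under entanglement fidelity. For every sequence of states, the first- and second-order thresholds are quantiles of the information spectrum at an explicit level $\kappa(\varepsilon,\delta)$.

We then treat finite memoryless ensembles under average fidelity. We call an ensemble *rigid* if the finest direct-sum decomposition respecting its signals is orthogonal. For rigid ensembles and $0<\varepsilon<1$, we determine the minimum mean length up to $o(\sqrt n)$. It contains a term of order $\sqrt{n\log n}$ that vanishes for classical sources. For rigid ensembles with positive varentropy, we also determine the second-order threshold at $\delta=0$, and at every $\delta$ under a further balance condition. Finally, for positive varentropy and $0<\varepsilon<1$, projection onto the typical subspace is a second-order optimal fixed-length code if and only if the ensemble is rigid. In particular, it is suboptimal for two nonorthogonal pure signals.

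## I. Introduction

A variable-length code is usually judged by its mean codeword length or by its overflow probability. For classical sources both criteria are well understood, even when errors are allowed. Han [1] and Koga and Yamamoto [2] found the first-order mean length. Kostina, Polyanskiy and Verdú [3] found the second-order term, which is negative. Saito and Matsushima [4] at first order, and Nomura and Yagi [5] at first and second order, showed that the optimum overflow threshold depends only on the sum of the error and overflow probabilities. The reason is that the encoder can inspect a block and then choose freely between losing it and giving it a long codeword.

A quantum encoder lacks this freedom, because choosing a length is a measurement and disturbs the source. This obstacle has long been recognized [6], [7]. Koashi and Imoto [8] treated error-free coding. Hayashi and Matsumoto [9] found the optimum overflow exponent of universal codes with vanishing error. It was recently pointed out in [10] that, because of this disturbance, no variable-length code adapts to every source under entanglement fidelity. To our knowledge, the exact trade-off at non-vanishing error has not been determined.

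We prove the following results.

1. For arbitrary sequences of finite-dimensional states under entanglement fidelity, the formulas of [5] hold with $\varepsilon+\delta$ replaced by an explicit function $\kappa(\varepsilon,\delta)$ (Theorem 4.1). Since $\kappa(0,\delta)=0$, allowing overflow gives no gain when the error vanishes.
2. For rigid memoryless ensembles with positive varentropy, we give a converse bound on the second-order threshold. It is exact at $\delta=0$, and at all $\delta$ for balanced ensembles (Theorem 5.1). For every non-rigid ensemble and $0<\varepsilon<1$, a new fixed-length code beats this bound (Theorem 5.2).
3. For rigid memoryless ensembles and $0<\varepsilon<1$, we give a three-term expansion of the minimum mean length (Theorem 6.1).

The case $\delta=0$ includes the fixed-length problem of Schumacher [11]. Datta and Leditzky [12] gave non-matching second-order bounds for it. Abdelhadi and Renes [13] closed the gap under entanglement fidelity and showed that projection is then optimal. Theorems 5.1 and 5.2 identify exactly when this remains true under Schumacher's average fidelity.

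Section II gives the definitions and earlier results. Section III derives finite blocklength bounds, and Section IV turns them into general formulas. Sections V and VI treat the threshold and the mean length for memoryless sources. Section VII lists the cases that remain open.

## II. Variable-Length Quantum Coding Allowing Errors

### A. Problem Setting

We write $\log$ for the binary logarithm and $Q$ for the standard Gaussian upper tail function.

A *general source* $\mathbf X$ is a sequence of finite ensembles $\{P_n(x),\rho_{n,x}\}_x$ of states on finite-dimensional spaces. We restrict each space to the support of the average state $\rho_n=\sum_xP_n(x)\rho_{n,x}$. The encoder receives the *signal* $\rho_{n,x}$ without being told $x$, and a reference system holds its purification.

A code consists of a quantum instrument $\{\mathcal E_l\}$ with finitely many outcomes $l\in\{0,1,\dots\}$ and decoding channels $\mathcal D_l$. The output of $\mathcal E_l$ is $l$ qubits. The decoder knows the length, so no prefix condition is imposed.

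Let $\mathsf K_l$ be a family of Kraus operators of $\mathcal D_l\circ\mathcal E_l$, formed as products of Kraus operators of the two maps. Each $K\in\mathsf K_l$ has rank at most $2^l$, and $\sum_l\sum_{K\in\mathsf K_l}K^\dagger K=I$. Set
$$\|K\|^2:=\operatorname{Tr}\rho_nK^\dagger K,\qquad [K]^2:=\sum_xP_n(x)\,|\operatorname{Tr}\rho_{n,x}K|^2 .$$
The codeword length $\ell_n$ and the fidelity $F_n$ are given by
$$\Pr\{\ell_n=l\}=\sum_{K\in\mathsf K_l}\|K\|^2,\qquad F_n=\sum_l\sum_{K\in\mathsf K_l}[K]^2 .$$

This is the average entanglement fidelity of [14]. It covers three standard settings.

- If there is one signal, $F_n$ is the entanglement fidelity. We call this a *single-state source*.
- If the signals are pure, $F_n$ is Schumacher's average fidelity.
- If they are pure and orthogonal, $1-F_n$ is the classical error probability.

**Definition 2.1.** Let $\varepsilon,\delta\ge0$ and $\varepsilon+\delta<1$. Thresholds $\eta_n$ are *$(\varepsilon,\delta)$-achievable* if some sequence of codes satisfies
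$$\liminf_{n\to\infty}F_n\ge1-\varepsilon,\qquad \limsup_{n\to\infty}\Pr\{\ell_n>\eta_n\}\le\delta .$$

**Definition 2.2 (Optimum thresholds).** $R(\varepsilon,\delta|\mathbf X)$ is the infimum of $R$ such that $\eta_n=nR$ is achievable. $L(\varepsilon,\delta,R|\mathbf X)$ is the infimum of $L$ such that $\eta_n=nR+\sqrt nL$ is achievable.

**Definition 2.3 (Optimum mean length).** $\ell_n^*(\varepsilon)$ is the infimum of $\mathbb E\ell_n$ over codes with $F_n\ge1-\varepsilon$.

Let $Z_n$ be the outcome of measuring $-\log\rho_n$ in the state $\rho_n$, and put $q_n(a):=\Pr\{Z_n>a\}$. Let $\Pi_a$ be the spectral projector $\{-\log\rho_n\le a\}$, and $\Pi_a^\perp:=I-\Pi_a$. The rank of $\Pi_a$ is at most $2^a$. The information-spectrum quantities are
$$\overline H_\tau(\mathbf X):=\inf\{R\mid \limsup_n q_n(nR)\le\tau\},$$
$$\overline H_\tau(R|\mathbf X):=\inf\{L\mid \limsup_n q_n(nR+\sqrt nL)\le\tau\}.$$

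### B. Previous Results

The following results serve for comparison and are not used in our proofs.

**Theorem 2.1 (Nomura and Yagi [5]).** For classical sources and codes,
$$R(\varepsilon,\delta|\mathbf X)=\overline H_{\varepsilon+\delta}(\mathbf X),\qquad L(\varepsilon,\delta,R|\mathbf X)=\overline H_{\varepsilon+\delta}(R|\mathbf X).$$

**Theorem 2.2 (Kostina, Polyanskiy and Verdú [3]).** For a finite classical memoryless source with entropy $S$ and varentropy $V$, and $0<\varepsilon<1$,
$$\ell_n^*(\varepsilon)=(1-\varepsilon)nS-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\varepsilon)^2/2}+O(\log n).$$

For blind fixed-length coding of memoryless pure-state ensembles, the second-order rate lies between $\sqrt V\,Q^{-1}(\varepsilon)$ and $\sqrt V\,Q^{-1}(\varepsilon/2)$ [12]. Under entanglement fidelity it equals $\sqrt V\,Q^{-1}(1-\sqrt{1-\varepsilon})$ [13].

## III. Finite Blocklength Bounds

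In this section we omit the index $n$. For a state $\sigma$ and an orthogonal projector $\Pi$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}\sigma\Pi K|^2\le(\operatorname{Tr}\sigma\Pi)(\operatorname{Tr}\sigma K^\dagger K).\tag{3.1}$$
In particular, $[K]\le\|K\|$. Since $[\,\cdot\,]$ is a seminorm, any replacement of the Kraus operators $K$ by operators $\tilde K$ satisfies
$$\sqrt F\le\Big(\sum_K[\tilde K]^2\Big)^{1/2}+\Big(\sum_K[K-\tilde K]^2\Big)^{1/2}.\tag{3.2}$$

A *length rule* is a conditional distribution $m(l|z)$, supported on finitely many lengths, given the value of $Z$. Define
$$\mathsf F_\gamma(m):=\sum_l\Big(\mathbb E\big[\sqrt{m(l|Z)}\;\mathbf 1\{Z\le l+\gamma\}\big]\Big)^2 .$$
For single-state sources, the next two theorems describe the trade-off between the fidelity and the whole distribution of the length.

**Theorem 3.1 (Direct bound).** For a single-state source, a length rule $m$ and an integer $\gamma\ge0$, there is a code with
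$$\Pr\{\ell=l+\gamma\}=\mathbb E\,m(l|Z),\qquad F\ge\mathsf F_\gamma(m).$$

*Proof.* Write $-\log\rho=\sum_zzE_z$. The encoder measures with the operators $\sum_z\sqrt{m(l|z)}E_z$. On outcome $l$, it measures $\{\Pi_{l+\gamma},\Pi_{l+\gamma}^\perp\}$. In the first case it embeds the range of $\Pi_{l+\gamma}$ in $l+\gamma$ qubits. In the second it sends $l+\gamma$ qubits in a fixed state. The decoder inverts the embedding. The Kraus operators $\sum_{z\le l+\gamma}\sqrt{m(l|z)}E_z$ contribute $\mathsf F_\gamma(m)$ to $F$. ∎

**Theorem 3.2 (Converse bound).** For a single-state source and any code, there is a length rule $m$ such that $\Pr\{\ell=l\}=\mathbb E\,m(l|Z)$ and, for all $\gamma\ge0$,
$$\sqrt F\le\sqrt{\mathsf F_\gamma(m)}+2^{-\gamma/2}.$$

*Proof.* Put $\pi(z):=\operatorname{Tr}\rho E_z$ and $m(l|z):=\sum_{K\in\mathsf K_l}\|KE_z\|^2/\pi(z)$. Since $E_z$ commutes with $\rho$, this rule has the stated length distribution.

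For $K\in\mathsf K_l$, let $\tilde K:=\Pi_{l+\gamma}K$, and let $R_K$ be the orthogonal projector onto the range of $K$. Then
$$[K-\tilde K]^2=\big|\operatorname{Tr}(\rho^{1/2}\Pi_{l+\gamma}^\perp R_K)(K\rho^{1/2})\big|^2\le\operatorname{Tr}(R_K\Pi^\perp_{l+\gamma}\rho)\,\|K\|^2\le2^{-\gamma}\|K\|^2 .$$
Hence the last term of (3.2) is at most $2^{-\gamma/2}$.

Next, $\operatorname{Tr}\rho E_zK=\operatorname{Tr}\rho E_zKE_z$, so (3.1) gives
$$\sum_{K\in\mathsf K_l}[E_zK]^2\le\pi(z)^2m(l|z).$$
Taking square roots and summing over $z\le l+\gamma$, the triangle inequality yields $\sum_K[\tilde K]^2\le\mathsf F_\gamma(m)$. ∎

For ensembles we use the following substitute for the classical counting bound.

**Lemma 3.1.** For any source, code, length $l$ and real $a$,
$$\sum_{K\in\mathsf K_l}[\Pi_a^\perp K]^2\le2^{l-a}.$$

*Proof.* Write $K=D_iB_j$, where $D_i$ and $B_j$ are Kraus operators of $\mathcal D_l$ and $\mathcal E_l$. By the Cauchy–Schwarz inequality,
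$$|\operatorname{Tr}\rho_x\Pi_a^\perp D_iB_j|^2\le\operatorname{Tr}(\Pi_a^\perp\rho_x\Pi_a^\perp D_iD_i^\dagger)\,\operatorname{Tr}(\rho_xB_j^\dagger B_j).$$
The last factors sum over $j$ to at most one. Now average over $x$, and use $\Pi_a^\perp\rho\Pi_a^\perp\le2^{-a}I$ and $\sum_i\operatorname{Tr}D_iD_i^\dagger=2^l$. ∎

## IV. First- and Second-Order Optimum Thresholds

### A. The Trade-off Function

For $q,\delta\in[0,1]$ and $p:=1-q$, define
$$f(q,\delta):=\max\Big\{p(p-\alpha)+\big(\sqrt{p\alpha}+\sqrt{q\beta}\big)^2\ \Big|\ 0\le\alpha\le p,\ 0\le\beta\le q,\ \alpha+\beta\le\delta\Big\}.\tag{4.1}$$

**Lemma 4.1.** With $\lambda:=\frac12\big(q+\sqrt{q^2+4pq}\big)$,
$$f(q,\delta)=\begin{cases}p^2+\lambda\delta&\text{if }\lambda\delta\le q(2\lambda-q),\\[2pt] p^2+q^2+2q\sqrt{p(\delta-q)}&\text{otherwise.}\end{cases}\tag{4.2}$$
The function $f$ is continuous, and it is concave and nondecreasing in $\delta$. For $\delta<1$, it decreases strictly in $q$ from $f(0,\delta)=1$ to $f(1,\delta)=\delta$.

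*Proof.* The objective in (4.1) equals $p^2+q\beta+2\sqrt{pq\alpha\beta}$. It is concave and nondecreasing in $(\alpha,\beta)$. This gives the assertions about $\delta$ and allows us to take $\alpha+\beta=\delta$.

Formula (4.2) is clear for $q=0$. For $q>0$, the nonconstant part is a quadratic form in $(\sqrt\alpha,\sqrt\beta)$ with top eigenvalue $\lambda\ge q$ and eigenvector $(\sqrt{pq},\lambda)$. On the segment $\alpha+\beta=\delta$, its maximum $\lambda\delta$ is attained at
$$\beta^*=\frac{\lambda\delta}{2\lambda-q},\qquad\alpha^*=\frac{pq}{\lambda^2}\beta^* .$$
If $\beta^*\le q$, then $\alpha^*\le p$ and this point is feasible. Otherwise concavity makes $\beta=q$ optimal. This proves (4.2). Its two branches agree on their common boundary, so $f$ is continuous.

For strict monotonicity, the Cauchy–Schwarz inequality shows that $f(q,\delta)$ is the maximum of
$$\Big(\int_0^p\sqrt{1-r}\Big)^2+\Big(\int_0^1\sqrt r\Big)^2$$
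over $r:[0,1]\to[0,1]$ with $\int r\le\delta$. Some maximizer equals a constant $u$ on $[0,p]$ and a constant $v$ on $(p,1]$.

Now increase $p$ to $p'$. If $v<1$, the same $r$ gives a strictly larger first term. If $v=1$, then $\delta<1$ forces $p>0$ and $u<1$. Replacing $r$ on $[0,p']$ by its mean then strictly increases the second term and does not decrease the first. ∎

**Definition 4.1.** For $\varepsilon+\delta<1$, let $\kappa(\varepsilon,\delta)\in[0,1)$ be the unique solution of $f(\kappa,\delta)=1-\varepsilon$.

From (4.2),
$$\kappa(\varepsilon,0)=1-\sqrt{1-\varepsilon},\qquad\kappa(0,\delta)=0,\qquad\kappa(\varepsilon,\delta)\sim\frac{\varepsilon}{2(1-\sqrt\delta)}\quad(\varepsilon\downarrow0).$$
For example, $\kappa(0.05,0.05)\approx0.030$, whereas the classical level is $0.1$.

### B. General Formula

**Theorem 4.1.** For every single-state source and $\varepsilon+\delta<1$,
$$R(\varepsilon,\delta|\mathbf X)=\overline H_{\kappa(\varepsilon,\delta)}(\mathbf X),\qquad L(\varepsilon,\delta,R|\mathbf X)=\overline H_{\kappa(\varepsilon,\delta)}(R|\mathbf X).$$

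*Proof.* Write $\kappa=\kappa(\varepsilon,\delta)$. We show that $\limsup q_n(\eta_n-1)\le\kappa$ is sufficient for achievability, and that $\limsup q_n(\eta_n+\log n)\le\kappa$ is necessary. Both formulas follow, because the shifts are $o(\sqrt n)$.

(Direct Part) Since $\kappa<1$ and $Z_n\ge0$, we have $\eta_n\ge1$ for large $n$. Let $l=\lfloor\eta_n\rfloor$ and $q=q_n(l)$. Write the maximizer in (4.1) as $\alpha=pu$, $\beta=qv$.

Use a rule with two lengths. One is $l$, and the other exceeds both $\eta_n$ and every value of $Z_n$. Choose the long one with probability $u$ if $z\le l$, and with probability $v$ otherwise. By Theorem 3.1 with $\gamma=0$, the overflow probability is at most $\delta$ and
$$F_n\ge p^2(1-u)+(p\sqrt u+q\sqrt v)^2=f(q,\delta).\tag{4.3}$$
Lemma 4.1 now gives $\liminf F_n\ge1-\varepsilon$.

(Converse Part) Let $\delta_n$ be the overflow probability, and take $m$ from Theorem 3.2. Put $\gamma=\log n$, $a=\eta_n+\gamma$ and $r(z)=\sum_{l>\eta_n}m(l|z)$. Minkowski's inequality, applied separately to the short and the long lengths, gives
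$$\mathsf F_\gamma(m)\le\Big(\mathbb E\big[\sqrt{1-r(Z_n)}\,\mathbf 1\{Z_n\le a\}\big]\Big)^2+\Big(\mathbb E\sqrt{r(Z_n)}\Big)^2 .$$
Let $\alpha=\mathbb E[r(Z_n)\mathbf 1\{Z_n\le a\}]$ and $\beta=\delta_n-\alpha$. By the Cauchy–Schwarz inequality, the right side is at most the objective of (4.1) with $q=q_n(a)$. Therefore
$$\sqrt{F_n}\le\sqrt{f(q_n(a),\delta_n)}+n^{-1/2}.$$
If $q_n(a)\to q>\kappa$ along a subsequence, then along it $\limsup F_n\le f(q,\delta)<1-\varepsilon$. This contradicts achievability. ∎

**Corollary 4.1.** For every single-state source, the infimum of $\limsup_n\mathbb E\ell_n/n$ over codes with $F_n\to1$ equals the fixed-length rate $\overline H_0(\mathbf X)$.

*Proof.* A constant rule in Theorem 3.1 achieves any rate above $\overline H_0(\mathbf X)$. Conversely, suppose $\limsup\mathbb E\ell_n/n=R<R'$. By Markov's inequality, $nR'$ is $(0,R/R')$-achievable. Theorem 4.1 gives $R'\ge\overline H_0(\mathbf X)$. ∎

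**Remark 4.1.** The proof of Theorem 4.1 applies along any subsequence. It therefore also gives the optimistic thresholds defined in [5], with $\liminf$ in place of $\limsup$ in the definition of $\overline H_\kappa$.

## V. Application to Stationary Memoryless Sources

### A. Rigid Ensembles

Fix a finite ensemble $\{P(x),\rho_x\}_{x\in\mathcal X}$ with all $P(x)>0$. Its average $\rho$ is invertible on a space $\mathcal H$ of dimension at least two. The source emits $\rho_{X^n}=\rho_{X_1}\otimes\cdots\otimes\rho_{X_n}$, where the $X_i$ are i.i.d. with law $P$.

Let $\mathcal A$ be the set of operators $K$ such that $K\rho_x=k(x)\rho_x$ for all $x$, for some scalars $k(x)$. Since $\rho$ is invertible, $k$ determines $K$. The functions $k$ form a unital algebra, so they are exactly the functions constant on the cells of some partition of $\mathcal X$. We call these cells the *components*.

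The indicator of a component $c$ corresponds to an idempotent $\Theta_c$. Its range $\mathcal H_c$ is spanned by the supports of the signals in $c$. We have $\sum_c\Theta_c=I$ and $\Theta_c\Theta_{c'}=0$ for $c\ne c'$. Thus $\mathcal H=\bigoplus_c\mathcal H_c$ is the finest direct-sum decomposition in which every signal lies in one summand.

**Definition 5.1.** The ensemble is *rigid* if the spaces $\mathcal H_c$ are mutually orthogonal.

Single-state sources and classical sources are rigid. So is any ensemble containing $\dim\mathcal H+1$ pure signals in general position, because $\mathcal A$ then consists of scalars. This covers every qubit ensemble with at least three distinct pure signals. An ensemble of two distinct nonorthogonal pure signals is not rigid.

Write $H=-\log\rho=\sum_zzE_z$. Let $(X_i,J_i,J_i')$ be i.i.d. copies of $(X,J,J')$. Here, given $X=x$, the variables $J$ and $J'$ are independent outcomes of measuring $H$ in $\rho_x$. We may take $Z_n=\sum_iJ_i$, and we put $Z_n'=\sum_iJ_i'$. With $C$ the component of $X$, define
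$$S:=\mathbb EJ,\qquad V:=\operatorname{Var}J,\qquad V_1:=\operatorname{Var}\mathbb E[J|X],\qquad U:=\operatorname{Var}\mathbb E[J|C].$$
Here $S$ and $V$ are the entropy and varentropy of $\rho$, and $U\le V_1\le V$.

We call the ensemble *balanced* if $U=V_1$, that is, if $\operatorname{Tr}\rho_xH$ is constant on each component. Single-state sources, classical sources and uniform orbits of finite unitary groups are balanced.

Let $q_{\mathbf x}(a)$ and $q_{\mathbf c}(a)$ be the probabilities of $Z_n>a$ given $X^n=\mathbf x$ and $C^n=\mathbf c$, respectively. Put $\rho_{\mathbf c}:=\mathbb E[\rho_{X^n}|C^n=\mathbf c]$ and $\Theta_{\mathbf c}:=\bigotimes_i\Theta_{c_i}$.

The next lemma is the key to both converses below. Its first part says that an operator which changes the value of $-\log\rho^{\otimes n}$ substantially contributes almost no fidelity. The proof adapts the tensorization argument for maximal correlation [15].

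**Lemma 5.1.** For a rigid ensemble there are $\theta\in(0,1)$ and $b>0$ such that, for all $n$, $K$, $a$, $\mathbf c$ and $\gamma\ge0$,
$$\max\big\{[\Pi_aK\Pi_{a+\gamma}^\perp]^2,\ [\Pi_{a+\gamma}^\perp K\Pi_a]^2\big\}\le\theta^{\gamma/b}\|K\|^2,\tag{5.1}$$
$$\mathbb E\big[|\operatorname{Tr}\rho_{X^n}\Pi_aK|^2\,\big|\,C^n=\mathbf c\big]\le\big(1-(1-\theta)q_{\mathbf c}(a)\big)\operatorname{Tr}\rho_{\mathbf c}K^\dagger K.\tag{5.2}$$

*Proof.* Give the operators on $\mathcal H$ the inner product $\langle A,B\rangle=\operatorname{Tr}\rho A^\dagger B$. Define the positive operator $\Gamma$ on this space by $\langle K,\Gamma K\rangle=[K]^2$.

By (3.1), $\Gamma\le I$. Equality $[K]=\|K\|$ holds exactly when $K\rho_x^{1/2}$ is proportional to $\rho_x^{1/2}$ for every $x$. Hence $\mathcal A$ is the eigenspace of $\Gamma$ for the eigenvalue one. On $\mathcal A^\perp$ we therefore have $\Gamma\le\theta I$ for some $\theta\in(0,1)$. At blocklength $n$, $[K]^2=\langle K,\Gamma^{\otimes n}K\rangle$.

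The map $\Delta K:=HK-KH$ is self-adjoint, since the matrix units in an eigenbasis of $\rho$ are orthogonal eigenvectors with real eigenvalues. Let $b>0$ bound its norm. By rigidity, the $\Theta_c$ are orthogonal projectors commuting with $\rho$. Thus $\Delta$ vanishes on $\mathcal A$ and preserves $\mathcal A^\perp$.

For $\mathcal I\subseteq\{1,\dots,n\}$, let $\mathcal K_{\mathcal I}$ be the tensor product with $\mathcal A^\perp$ at the positions in $\mathcal I$ and $\mathcal A$ elsewhere. These spaces form an orthogonal decomposition. Both $\Gamma^{\otimes n}$ and $\Delta_n:=\sum_i\Delta^{(i)}$ preserve $\mathcal K_{\mathcal I}$, with norms there at most $\theta^{|\mathcal I|}$ and $b|\mathcal I|$, respectively.

Each operator on the left of (5.1) is a combination of eigenvectors of $\Delta_n$ with eigenvalues of modulus greater than $\gamma$. It therefore has no component in $\mathcal K_{\mathcal I}$ when $b|\mathcal I|\le\gamma$. Its norm is at most $\|K\|$, because the projectors commute with $\rho^{\otimes n}$. This proves (5.1).

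For (5.2), note that $\Gamma^{\otimes n}\le\theta I+(1-\theta)\mathcal P$, where $\mathcal P$ projects onto the span of the $\Theta_{\mathbf c}$. Apply this to $\Pi_aK\Theta_{\mathbf c}$ and divide by $\Pr\{C^n=\mathbf c\}$. The left side of (5.2) is then at most
$$\theta\operatorname{Tr}\rho_{\mathbf c}K^\dagger K+(1-\theta)|\operatorname{Tr}\rho_{\mathbf c}\Pi_aK|^2 .$$
Applying (3.1) to the second term completes the proof. ∎

### B. Second-Order Optimum Thresholds

Assume $V>0$. Let $N,N',N''$ be independent centered Gaussian variables with variances $V_1$, $V-V_1$ and $V-V_1$. Zero variances are allowed. Put $g_L(t):=\Pr\{t+N'>L\}$, and define
$$\Psi(L,\delta):=\sup\big\{\mathbb Ef\big(g_L(N),d(N)\big)\ \big|\ d:\mathbb R\to[0,1]\text{ measurable},\ \mathbb Ed(N)\le\delta\big\},$$
$$L_\Psi(\varepsilon,\delta):=\inf\{L\mid\Psi(L,\delta)\ge1-\varepsilon\}.$$

The variables $G:=N+N'$ and $G':=N+N''$ have variance $V$ and covariance $V_1$. Since $f(q,0)=(1-q)^2$,
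$$\Psi(L,0)=\Pr\{G\le L,\ G'\le L\}.\tag{5.3}$$
If $V_1=V$, then $L_\Psi=\sqrt V\,Q^{-1}(\varepsilon+\delta)$, the classical value. If $V_1=0$, then $L_\Psi=\sqrt V\,Q^{-1}(\kappa(\varepsilon,\delta))$.

**Theorem 5.1.** For a rigid ensemble with $V>0$, and $\varepsilon+\delta<1$,
$$L(\varepsilon,\delta,S|\mathbf X)\ge L_\Psi(\varepsilon,\delta).$$
Equality holds if $\delta=0$ or if the ensemble is balanced.

*Proof.* Let $\eta=nS+\sqrt nL$ and $N_n=n^{-1/2}(\mathbb E[Z_n|X^n]-nS)$. For any $a=\eta+o(\sqrt n)$,
$$\big(N_n,\ q_{X^n}(a)\big)\ \Rightarrow\ \big(N,\ g_L(N)\big).\tag{5.4}$$
If $V_1<V$, this follows from the central limit theorem for $N_n$ and the Berry–Esseen theorem conditionally on $X^n$. Indeed, the conditional variance of $Z_n/\sqrt n$ tends to $V-V_1$. If $V_1=V$, then $q_{X^n}(a)=\mathbf 1\{N_n>L+o(1)\}$, and $N$ has no atom.

(Converse Part) Put $\gamma=n^{1/4}$, $a=\eta+\gamma$ and $\Pi=\Pi_a$. Call $K\in\mathsf K_l$ short if $l\le\eta$, and long otherwise. Set
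$$\tilde K=\Pi K\Pi\ \ (K\text{ short}),\qquad\tilde K=\Pi K\Pi+\Pi^\perp K\Pi^\perp\ \ (K\text{ long}).$$

By Lemma 3.1, $\sum_{\rm short}[\Pi^\perp K]^2\le2^{1-\gamma}$. Next, write
$$\Pi K\Pi^\perp=\Pi K\Pi_{a+\gamma}^\perp+\Pi K(\Pi_{a+\gamma}-\Pi).$$
Using (5.1) for the first term and $[\,\cdot\,]\le\|\cdot\|$ for the second, we get
$$\Big(\sum_K[\Pi K\Pi^\perp]^2\Big)^{1/2}\le\theta^{\gamma/(2b)}+\Pr\{a<Z_n\le a+\gamma\}^{1/2}\to0 .$$
The same argument with $a-\gamma$ handles $\Pi^\perp K\Pi$. Hence (3.2) gives $F_n\le\sum_K[\tilde K]^2+o(1)$.

Let $A=\sum_{\rm long}K^\dagger K$. For each $\mathbf x$, put $q=q_{\mathbf x}(a)$, $p=1-q$ and
$$\alpha_{\mathbf x}=\operatorname{Tr}\rho_{\mathbf x}\Pi A\Pi\le p,\qquad\beta_{\mathbf x}=\operatorname{Tr}\rho_{\mathbf x}\Pi^\perp A\Pi^\perp\le q .$$
By (3.1) and the triangle inequality,
$$\sum_K|\operatorname{Tr}\rho_{\mathbf x}\tilde K|^2\le p(p-\alpha_{\mathbf x})+\big(\sqrt{p\alpha_{\mathbf x}}+\sqrt{q\beta_{\mathbf x}}\big)^2\le f(q,\alpha_{\mathbf x}+\beta_{\mathbf x}).$$

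Let $D_n=\alpha_{X^n}+\beta_{X^n}$. Since $\Pi$ commutes with $\rho^{\otimes n}$, its mean is $\operatorname{Tr}\rho^{\otimes n}A$, the overflow probability. By (5.4), along a subsequence $(N_n,q_{X^n}(a),D_n)$ converges in law to some $(N,g_L(N),D)$. If $L$ is achievable, then $\mathbb ED\le\delta$. Continuity of $f$ and its concavity in the second argument then give
$$1-\varepsilon\le\mathbb Ef(g_L(N),D)\le\mathbb Ef\big(g_L(N),\mathbb E[D|N]\big)\le\Psi(L,\delta).$$

(Direct Part) Let $l=\lfloor\eta\rfloor$. The *projection code* sends the range of $\Pi_l$ in $l$ qubits, and sends a fixed state if the projection fails. Success contributes
$$\mathbb E\big(1-q_{X^n}(l)\big)^2\to\Psi(L,0)$$
to the fidelity. Failure contributes at most the largest eigenvalue of $\rho^{\otimes n}$, which tends to zero. So for every ensemble with $V>0$, this code has limiting fidelity $\Psi(L,0)$. This settles the case $\delta=0$.

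Now let the ensemble be rigid and balanced. The encoder first measures $\{\Theta_{\mathbf c}\}$, which disturbs no signal and reveals $N_n$. Fix a continuous feasible $d$. Given $\mathbf c$, the encoder uses the two-length code of (4.3), with $(u,v)$ optimal for $f(q_{\mathbf c}(l),d(N_n))$. By Jensen's inequality,
$$\mathbb E\big[|\operatorname{Tr}\rho_{X^n}K|^2\,\big|\,C^n=\mathbf c\big]\ge|\operatorname{Tr}\rho_{\mathbf c}K|^2 .$$
Consequently $F_n\ge\mathbb Ef(q_{C^n}(l),d(N_n))$, and the overflow probability is at most $\mathbb Ed(N_n)$.

By balance, (5.4) also holds with $C^n$ in place of $X^n$. The two bounds thus converge to $\mathbb Ef(g_L(N),d(N))$ and $\mathbb Ed(N)\le\delta$. Continuous feasible functions are $L^1$-dense among the feasible ones under the law of $N$, so a diagonal argument attains $\Psi(L,\delta)$. ∎

### C. Non-Rigid Ensembles

Linearly independent signals can be moved closer together deterministically [16], and this lowers the entropy [17]. We show that a deformation of size $n^{-1/2}$ gains more fidelity in the projection than it loses in the signals.

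**Theorem 5.2.** Every non-rigid ensemble has $V>0$ and, for $0<\varepsilon<1$, satisfies
$$L(\varepsilon,0,S|\mathbf X)<L_\Psi(\varepsilon,0).$$
Hence, for $V>0$ and $0<\varepsilon<1$, the projection code is second-order optimal at $\delta=0$ if and only if the ensemble is rigid.

*Proof.* Put $Y:=\frac12\big(I-\sum_c\Theta_c^\dagger\Theta_c\big)$. Then $\operatorname{Tr}\rho_xY=0$ for every $x$. We first show that
$$\chi:=\operatorname{Tr}\rho HY<0.\tag{5.5}$$

The operator $\Theta_c\rho=\sum_{x\in c}P(x)\rho_x$ is Hermitian. Hence the idempotents $\hat\Theta_c:=\rho^{-1/2}\Theta_c\rho^{1/2}$ are orthogonal projectors summing to $I$. Let $\hat\rho:=\sum_c\hat\Theta_c\rho\hat\Theta_c$. Pinching does not decrease the von Neumann entropy, so
$$2\chi=S-\operatorname{Tr}\hat\rho H=S-S(\hat\rho)-D(\hat\rho\|\rho)\le-D(\hat\rho\|\rho).$$
If $\hat\rho=\rho$, every $\hat\Theta_c$ commutes with $\rho$. Then $\Theta_c=\hat\Theta_c$, and the ensemble is rigid. This proves (5.5). It also shows that $\rho$ is not a multiple of $I$, so $V>0$.

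[Encoder] Fix $s\in(0,1]$. For large $n$, put $t=s/\sqrt n$ and $M=(I+2tY)^{1/2}$. Choose unit vectors $e_c$ with $\langle e_c|e_{c'}\rangle=1/(1+t)$ for $c\ne c'$. We have
$$\Theta_c^\dagger M^2\Theta_{c'}=\begin{cases}\Theta_c^\dagger\Theta_c&c=c',\\(1+t)\,\Theta_c^\dagger\Theta_{c'}&c\ne c'.\end{cases}$$
It follows that $\sum_cM\Theta_c\otimes|e_c\rangle$ is an isometry. The encoder applies it to every letter and discards the second factor. On each purified signal this acts as $M$. The encoder then uses the projection code with $l=\lfloor nS+\sqrt nL\rfloor$, so that
$$F_n\ge\mathbb E\,\big|\operatorname{Tr}\rho_{X^n}\Pi_lM^{\otimes n}\big|^2 .$$

[Evaluation] Define
$$\omega(x,z)=\frac{\operatorname{Tr}\rho_xE_zM}{\operatorname{Tr}\rho_xE_z},\qquad y(x,z)=\frac{\operatorname{Tr}\rho_xE_zY}{\operatorname{Tr}\rho_xE_z}.$$
Pairs with zero denominator have $\rho_xE_z=0$ and can be omitted. Expanding $\Pi_l$ in the projectors $E_z$ gives
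$$F_n\ge\mathbb E\Big[\mathbf 1\{Z_n\le l,\,Z_n'\le l\}\prod_{i=1}^n\Omega_i\Big],\qquad\Omega_i:=\omega(X_i,J_i)\,\overline{\omega(X_i,J_i')}.\tag{5.6}$$
Here $\Omega_i=1+t\xi_i+O(t^2)$, where $\xi_i:=y(X_i,J_i)+\overline{y(X_i,J_i')}$ has mean zero. Implied constants depend only on the ensemble.

Write $\Omega_i=(\mathbb E\Omega_i)(1+\zeta_i)$. Then $(\mathbb E\Omega_1)^n=1+O(s^2)$, and the $\zeta_i=t\xi_i+O(t^2)$ are independent and centered. Therefore
$$\mathbb E\Big|\prod_i(1+\zeta_i)-1-\sum_i\zeta_i\Big|^2=(1+\mathbb E|\zeta_1|^2)^n-1-n\mathbb E|\zeta_1|^2=O(s^4).$$
Thus $\prod_i\Omega_i=1+sn^{-1/2}\sum_i\xi_i+O(s^2)$ in $L^2$, uniformly in $n$.

Let $(G,G',\Xi)$ be the Gaussian limit of $n^{-1/2}\big(Z_n-nS,\ Z_n'-nS,\ \sum_i\operatorname{Re}\xi_i\big)$. Taking real parts in (5.6) and using uniform integrability, we obtain
$$\liminf_nF_n\ge\Psi(L,0)+s\,\mathbb E\big[\Xi\,\mathbf 1\{G\le L,\,G'\le L\}\big]-c_0s^2,\tag{5.7}$$
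where $c_0$ depends only on the ensemble.

We have $\mathbb E[y(X,J)|X]=0$ and $\mathbb E[J\,y(X,J)]=\chi$. So $\Xi$ has covariance $\chi$ with each of $G$ and $G'$, and
$$\mathbb E[\Xi|G,G']=\frac{\chi\,(G+G')}{V+V_1}.$$
The event in (5.7) is $\{G+G'\le2L-|G-G'|\}$. Since $G+G'$ is independent of $G-G'$, its expectation on this event is strictly negative. By (5.5), the coefficient of $s$ in (5.7) is strictly positive.

At $L=L_\Psi(\varepsilon,0)$ we have $\Psi(L,0)=1-\varepsilon$, so the right side of (5.7) exceeds $1-\varepsilon$ for small $s$. By continuity it still does for a slightly smaller $L$. ∎

## VI. Optimum Mean Codeword Length

We keep the memoryless setting of Section V-A, now allowing $V=0$. For $0\le u\le V$, put
$$\Lambda_n(u):=(1-\varepsilon)nS+(1-\varepsilon)\sqrt{(V-u)\,n\ln n}-\sqrt{\frac{nu}{2\pi}}\,e^{-Q^{-1}(\varepsilon)^2/2}.$$

**Theorem 6.1.** Let $0<\varepsilon<1$. Every rigid ensemble satisfies
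$$\ell_n^*(\varepsilon)=\Lambda_n(U)+o(\sqrt n).\tag{6.1}$$
Every ensemble, rigid or not, satisfies
$$\Lambda_n(V_1)-o(\sqrt n)\le\ell_n^*(\varepsilon)\le\Lambda_n(0)+o(\sqrt n).\tag{6.2}$$

We use the following form of Cramér's theorem [18], [19]. Suppose that $n$ independent centered variables are bounded by a fixed constant, and that their sum has variance $\sigma^2\ge cn$ for a fixed $c>0$. Then the sum exceeds $z\sigma$ with probability $(1+o(1))Q(z)$, uniformly over such variables and over $0\le z\le n^{1/7}$.

*Proof.* We first prove (6.1). Put $W=V-U$ and $\mu(\mathbf c)=\mathbb E[Z_n|C^n=\mathbf c]$. All eigenvalues of $H$ are positive, so $\mu(\mathbf c)$ lies between two positive multiples of $n$. Call $\mathbf c$ typical if the conditional variance of $Z_n$ is within $n^{2/3}$ of $nW$. By Hoeffding's inequality, $C^n$ is atypical with probability $O(1/n)$.

We need one classical calculation, as in [3]. Let $t_n\to1-\varepsilon$. Among functions $g$ with values in $[0,1]$ and $\mathbb Eg(C^n)=t_n$,
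$$\min_g\mathbb E[g(C^n)\mu(C^n)]=t_nnS-\sqrt{\frac{nU}{2\pi}}\,e^{-Q^{-1}(\varepsilon)^2/2}+o(\sqrt n).\tag{6.3}$$
Indeed, the minimum is the integral of the quantile function of $\mu(C^n)$ over $[0,t_n]$. The central limit theorem and uniform integrability give its expansion.

(Direct Part) Let $l(\mathbf c)=\lceil\mu(\mathbf c)+\sqrt{Wn\ln n}\,\rceil$ and $\pi_n=\Pr\{Z_n>l(C^n)\}$. If $W=0$, then $\pi_n=0$. Otherwise Cramér's theorem gives $\pi_n=O((n\ln n)^{-1/2})$.

Take the minimizer $g$ in (6.3) for $t_n=1-\varepsilon+2\pi_n$. The encoder measures $\{\Theta_{\mathbf c}\}$. With probability $g(\mathbf c)$ it uses the projection code of length $l(\mathbf c)$, and otherwise it sends nothing. Then
$$F_n\ge\mathbb E\big[g(C^n)\big(1-q_{X^n}(l(C^n))\big)^2\big]\ge t_n-2\pi_n=1-\varepsilon .$$
Since $n\pi_n=o(\sqrt n)$, the mean length is $\Lambda_n(U)+o(\sqrt n)$.

(Converse Part) Put $\gamma=3\log n$, and let $\tilde K=\Pi_{l+\gamma}K$ for $K\in\mathsf K_l$. Only $O(n)$ lengths have $\Pi_{l+\gamma}\ne I$. Hence Lemma 3.1 and (3.2) give
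$$\sum_K[\tilde K]^2\ge1-\varepsilon-O(1/n).\tag{6.4}$$

Fix $\nu>0$ and put $T(\mathbf c)=\mu(\mathbf c)+\sqrt{Wn\ln n}-\nu\sqrt n$. For a typical $\mathbf c$, write $T=T(\mathbf c)$ and
$$w_l=\sum_{K\in\mathsf K_l}\operatorname{Tr}\rho_{\mathbf c}K^\dagger K,\qquad\phi_l=\sum_{K\in\mathsf K_l}\mathbb E\big[|\operatorname{Tr}\rho_{X^n}\tilde K|^2\,\big|\,C^n=\mathbf c\big]\le w_l .$$
We claim that, uniformly over codes and typical $\mathbf c$,
$$\sum_ll\,w_l\ge T\sum_l\phi_l-O(1).\tag{6.5}$$
Let $l_0=\mu(\mathbf c)-B\sqrt{n\ln n}$, with $B$ a large constant. We consider three ranges of $l$.

*Lengths $l\ge T$.* Here $T\phi_l\le l\,w_l$.

*Lengths $l\le l_0$.* By (3.1) and Hoeffding's inequality,
$$\sum_{l\le l_0}\phi_l\le1-q_{\mathbf c}(l_0+\gamma)\le1/n .$$
These lengths contribute $O(1)$ to $T\sum_l\phi_l$.

*Lengths $l_0<l<T$.* For large $n$ we have $q_{\mathbf c}(T+\gamma)\ge n^{-1/2}\ln n$. If $W=0$, this probability equals one. If $W>0$, Cramér's theorem gives the value $(1+o(1))Q\big(\sqrt{\ln n}-\nu/\sqrt W+o(1)\big)$, which exceeds $n^{-1/2}e^{c\sqrt{\ln n}}$ for some $c>0$. Hence (5.2) yields
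$$T\phi_l\le\big(T-(1-\theta)\,Tn^{-1/2}\ln n\big)w_l\le l\,w_l .$$
The last step holds because the subtracted term has order $\sqrt n\ln n$, whereas $T-l=O(\sqrt{n\ln n})$. This proves (6.5).

Set $g(\mathbf c)=\sum_l\phi_l$ for typical $\mathbf c$, and $g(\mathbf c)=0$ otherwise. By (6.4), $\mathbb Eg(C^n)\ge t_n$ for some $t_n=1-\varepsilon-O(1/n)$. Since $T>0$, we may scale $g$ down to have mean exactly $t_n$. Then (6.5) and (6.3) give
$$\mathbb E\ell_n\ge\mathbb E[g(C^n)T(C^n)]-O(1)\ge\Lambda_n(U)-\nu\sqrt n-o(\sqrt n).$$
As $\nu$ is arbitrary, (6.1) follows.

It remains to prove (6.2). The direct part used rigidity only to measure $C^n$. With a constant label in place of $C$, it applies to every ensemble and gives $\Lambda_n(0)$. The converse used rigidity only through (5.2). With $X$ in place of $C$, that inequality holds with $\theta=0$ by (3.1), and the argument gives $\Lambda_n(V_1)$. ∎

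**Remark 6.1.** For a rigid ensemble, the varentropy splits into two parts with opposite effects. The part $U$ can be observed without disturbance and shortens the code, as in Theorem 2.2. The part $V-U$ lengthens it at the larger order $\sqrt{n\ln n}$. A similar balance produces a term of this order in channel coding under a long-term power constraint [20].

**Remark 6.2.** The bounds in (6.2) coincide when $V_1=0$. For two equiprobable nonorthogonal pure signals, for example,
$$\ell_n^*(\varepsilon)=(1-\varepsilon)\big(nS+\sqrt{Vn\ln n}\big)+o(\sqrt n).$$

## VII. Concluding Remarks

Error and overflow are not interchangeable for quantum sources. Under entanglement fidelity, the single function $\kappa$ governs their trade-off for every sequence of finite-dimensional states. Under average fidelity, the second-order behavior also depends on the linear dependencies among the signals.

Three questions for memoryless ensembles are not settled here.

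1. For non-rigid ensembles, Theorem 5.2 improves on projection but does not identify the optimum threshold.
2. For rigid ensembles that are not balanced, Theorem 5.1 gives only a lower bound when $\delta>0$.
3. For non-rigid ensembles with $V_1>0$, the bounds in (6.2) do not meet.
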